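# A Short Proof of McLinden's Duality Theorem for Saddle Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K$ be a closed proper concave-convex function on $R^m\times R^n$, and let $A=A_1\times A_2$ be a linear transformation such that the range of $A^*$ meets the relative interior of the effective domain of $K^*$. McLinden proved that the minimax images of $K$ under $A$ belong to one closed proper equivalence class, whose conjugate contains the composition of every conjugate of $K$ with $A^*$. A simpler proof is given here. Two explicit convex functions are shown to be conjugate to each other, and the theorem then follows by substitution. No structure theory of saddle functions is needed. The method also yields the subdifferential formula and, under McLinden's stronger pointwise hypotheses, his results on saddle points and on the least and greatest members of the image class.

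## Introduction

Much of convex duality rests on the fact that conjugacy exchanges two operations: composing a function with a linear transformation, and minimizing a function over the fibers of a linear transformation. The corresponding fact for minimax problems is harder even to state. A minimax problem is represented by an equivalence class of saddle functions, so one must first show that each operation leads to a single class.

Below we recall the theorem that settles this, describe its original proof, and explain how the present one differs.

Rockafellar [5, 6, 7] extended Fenchel's conjugacy correspondence [1] to classes of closed saddle functions. McLinden [2] supplied the two operations. For a closed proper concave-convex $K$ and a linear $A=A_1\times A_2$, he assumed
$$\operatorname{range}A^*\cap\operatorname{ri}(\operatorname{dom}K^*)\ne\emptyset. \tag{H}$$
He proved that the functions
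$$(u,v)\to\sup_{A_1x=u}\ \inf_{A_2y=v}\tilde K(x,y),\qquad (u,v)\to\inf_{A_2y=v}\ \sup_{A_1x=u}\tilde K(x,y),$$
for $\tilde K$ equivalent to $K$, then lie in one closed proper class $[AK]$. The compositions $LA^*$, for $L$ conjugate to $K$, lie in one class as well, and the two classes are conjugate. These are Theorems 1.2 and 1.8 of [2]. They underlie his treatment of addition, minimax convolution and dual saddle programs; see also [3, 4].

The proof in [2] treats the two operations in turn. First the extreme compositions are shown to be closed, by checking the six conditions of Rockafellar's structure theorem [7, Theorem 34.3] with the aid of a rule for closures of compositions. Their equivalence comes from the theorem on kernels [7, Theorem 34.4]. Next their conjugates are computed, using the structure theorem again and two rules of convex conjugacy, and are compared with the minimax images. A separate computation of the "parents" of the composite class gives the preservation of polyhedrality. Our comparisons and numbering refer to the report [2], not to the journal version [3], and we know of no later proof.

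Here we begin with the parents. A closed proper class is the solution set of a two-sided inequality determined by a pair of mutually conjugate convex functions $f,g$. Put
$$h(u,v^*)=\inf_{A_1x=u}f(x,A_2^*v^*),\qquad k(u^*,v)=\inf_{A_2y=v}g(A_1^*u^*,y).$$
One half of (H) gives $h^*=k$, and the other half gives $k^*=h$ by the same calculation. Thus $h,k$ determine a closed proper class, and substitution in the inequality shows that this class and its conjugate are the two classes sought. The structure theorem, the theorem on kernels and the closure rule all drop out, together with the cases according to the position of a point relative to the effective domain.

The ingredients are known. The description of a class by its parents is Rockafellar's [6; 7, Theorems 34.2 and 37.1], and the parent formulas appear in [2, Theorem 1.4], where they are derived after closedness has been established. The single identity $h^*=k$ is akin to the rule for the adjoint of a product of bifunctions [7, Theorem 38.5]. Simons [8, Theorem 6] proves it in Fréchet spaces, extending a result of Simons and Zălinescu [9] used for sums of monotone operators. The contribution here is the observation that this identity and its mirror image already contain McLinden's whole theorem.

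In §0 we prove the two classical lemmas required, so that nothing about saddle functions is assumed. The theorem is proved in §1. In §2 we derive its sharper form, Theorems 2.4 and 2.5 of [2], under the hypotheses made there. The Appendix weakens (H) for polyhedral $K$.

## A Note to the Reader

As in [2], a decimal number in parentheses, such as (12.2), refers to a theorem or corollary of [7]. Functions take values in $[-\infty,+\infty]$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Spaces are Euclidean, and dimension zero is allowed.

## §0. Preliminaries

We use the following facts about a convex function $\varphi$ and about convex sets.

- **(F1)** One has $\varphi^{**}=\operatorname{cl}\varphi$ and $(\operatorname{cl}\varphi)^*=\varphi^*$, and $\varphi^*$ is proper exactly when $\varphi$ is (12.2). Here $\operatorname{cl}\varphi\equiv-\infty$ if $\varphi$ takes the value $-\infty$. In particular, $\varphi^*\equiv+\infty$ exactly when $\varphi$ takes that value.
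- **(F2)** Convexity is preserved by pointwise suprema, by composition with a linear transformation, and by taking infima over the fibers of one (5.5), (5.7). The last two operations preserve polyhedrality (19.3.1).
- **(F3)** Relative interiors of convex sets commute with linear images and with sums (6.6), (6.6.2). Relative interior and closure commute with the inverse image under a linear transformation whose range meets the relative interior of the set (6.7).
- **(F4)** If $\varphi$ is finite at a point of $\operatorname{ri}(\operatorname{dom}\varphi)$, it has a subgradient there (7.2), (23.4).

Let $K(x,y)$ be concave in $x\in R^m$ and convex in $y\in R^n$. Closing it as a concave function of $x$ gives $\operatorname{cl}_1K\ge K$, and closing it as a convex function of $y$ gives $\operatorname{cl}_2K\le K$. Two such functions are *equivalent* if they have the same $\operatorname{cl}_1$ and the same $\operatorname{cl}_2$, and $[K]$ denotes the class of $K$. The function $K$ is *closed* if it is equivalent to both of its closures. It is *proper* if its effective domain $\operatorname{dom}K=\operatorname{dom}_1K\times\operatorname{dom}_2K$ is nonempty, where
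$$\operatorname{dom}_1K=\{x\mid K(x,\cdot)\text{ is never }-\infty\},\qquad \operatorname{dom}_2K=\{y\mid K(\cdot,y)\text{ is never }+\infty\}.$$

The *parents* of $K$ are the convex functions
$$f_K(x,y^*)=\sup_y\{\langle y,y^*\rangle-K(x,y)\},\qquad g_K(x^*,y)=\sup_x\{\langle x,x^*\rangle+K(x,y)\}.$$
(The concave parent of [2] is $-g_K(-x^*,y)$.) A closed $K$ is *polyhedral* if one of its parents is. Replacing $K$ by $(y,x)\to-K(x,y)$ exchanges the parents, and this is the symmetry invoked below.

Call $(f,g)$ a *conjugate pair* if $f(x,y^*)$ and $g(x^*,y)$ are proper convex functions with $f^*=g$ and $g^*=f$, the pairing being $\langle x,x^*\rangle+\langle y,y^*\rangle$.

**LEMMA 0.1** (Rockafellar). *The parents of a closed proper $K$ form a conjugate pair. Conversely, every conjugate pair $(f,g)$ is the pair of parents of exactly one equivalence class $[K]$, and this class is closed and proper. It consists of the concave-convex functions $M$ satisfying*
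$$\langle y,y^*\rangle-f(x,y^*)\ \le\ M(x,y)\ \le\ g(x^*,y)-\langle x,x^*\rangle\quad\text{for all }x,y,x^*,y^*. \tag{S}$$
*Its least and greatest members are*
$$\underline K(x,y)=\sup_{y^*}\{\langle y,y^*\rangle-f(x,y^*)\},\qquad \overline K(x,y)=\inf_{x^*}\{g(x^*,y)-\langle x,x^*\rangle\}, \tag{1}$$
*and*
$$\operatorname{dom}_1K=\{x\mid f(x,\cdot)\not\equiv+\infty\},\qquad \operatorname{dom}_2K=\{y\mid g(\cdot,y)\not\equiv+\infty\}. \tag{2}$$

PROOF. Let $M$ be any concave-convex function. By (F1), $f_M$ and $\operatorname{cl}_2M$ are conjugate to each other in the second variable, and $g_M$ and $-\operatorname{cl}_1M$ in the first. Hence the closures are concave-convex by (F2), equivalence means equality of parents, and $f_{\operatorname{cl}_2M}=f_M$, $g_{\operatorname{cl}_1M}=g_M$. Taking suprema one variable at a time gives
$$(f_M)^*=g_{\operatorname{cl}_2M},\qquad (g_M)^*=f_{\operatorname{cl}_1M}.$$
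So $M$ is closed exactly when its parents are conjugate to each other. Formula (2) holds for $M$ and its parents by (F1). Thus a closed $M$ is proper exactly when neither parent is identically $+\infty$, that is, when both are proper.

Now let $(f,g)$ be a conjugate pair. Condition (S) says that $f_M\le f$ and $g_M\le g$. In that case
$$f=g^*\le(g_M)^*=f_{\operatorname{cl}_1M}\le f_M\le f,$$
so $f_M=f$, and $g_M=g$ by symmetry. Hence (S) characterizes the concave-convex functions with parents $f,g$. Finally, (S) also says that $\underline K\le M\le\overline K$. The functions (1) are concave-convex by (F2), and $\underline K\le\overline K$ by Fenchel's inequality, so both belong to the class. ∎

The *lower* and *upper conjugates* $\underline K^*$ and $\overline K^*$ are obtained by applying $\sup_y\inf_x$ and $\inf_x\sup_y$, respectively, to $\langle x,x^*\rangle+\langle y,y^*\rangle-K(x,y)$. For $K$ closed and proper with parents $f,g$, this reads
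$$\underline K^*(x^*,y^*)=\sup_y\{\langle y,y^*\rangle-g(-x^*,y)\},\qquad \overline K^*(x^*,y^*)=\inf_x\{\langle x,x^*\rangle+f(x,y^*)\}. \tag{3}$$
These are the functions (1) for the conjugate pair $\big(g(-x^*,y),\,f(-x,y^*)\big)$. They are therefore the least and greatest members of a closed proper class $[K^*]$, the *conjugate* of $[K]$. Changing the signs twice shows that the conjugate of $[K^*]$ is $[K]$. By (2),
$$\operatorname{dom}_1K^*=\{x^*\mid g(-x^*,\cdot)\not\equiv+\infty\},\qquad \operatorname{dom}_2K^*=\{y^*\mid f(\cdot,y^*)\not\equiv+\infty\}. \tag{4}$$

The second lemma is part of (16.3). We include the usual perturbation proof.

**LEMMA 0.2.** *Let $\varphi$ be a proper convex function and $B$ a linear transformation whose range meets $\operatorname{ri}(\operatorname{dom}\varphi)$. Then*
$$(\varphi B)^*(w)=\inf\{\varphi^*(z)\mid B^*z=w\},$$
*and the infimum is attained unless it is $+\infty$.*

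PROOF. Put $\alpha=(\varphi B)^*(w)$, so that $\alpha>-\infty$. If $B^*z=w$, then $\varphi^*(z)\ge\sup_t\{\langle Bt,z\rangle-\varphi(Bt)\}=\alpha$. We may therefore assume that $\alpha$ is finite. The convex function
$$\psi(e)=\inf_t\{\varphi(Bt+e)-\langle t,w\rangle\}$$
has $\psi(0)=-\alpha$. Its effective domain is $\operatorname{dom}\varphi-\operatorname{range}B$, which has $0$ in its relative interior by (F3). By (F4), $\psi$ has a subgradient $z$ at $0$. The subgradient inequality at $e=\xi-Bt$ gives
$$\langle\xi,z\rangle-\varphi(\xi)\le\alpha+\langle t,B^*z-w\rangle\quad\text{for all }\xi,t.$$
Hence $B^*z=w$ and $\varphi^*(z)\le\alpha$. ∎

## §1. The Duality Theorem

From now on $K$ is a closed proper concave-convex function on $R^m\times R^n$ with parents $f,g$, and $A=A_1\times A_2$ is a linear transformation into $R^p\times R^q$. Define convex functions
$$h(u,v^*)=\inf_{A_1x=u}f(x,A_2^*v^*),\qquad k(u^*,v)=\inf_{A_2y=v}g(A_1^*u^*,y).$$

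**LEMMA 1.1.** *Assume* (H). *Then $(h,k)$ is a conjugate pair, and the infima defining $h$ and $k$ are attained when finite.*

PROOF. Let $B=I\times A_2^*$. By (4) and (F3), the projection of $\operatorname{ri}(\operatorname{dom}f)$ on the second factor is $\operatorname{ri}(\operatorname{dom}_2K^*)$. So (H) implies that the range of $B$ meets $\operatorname{ri}(\operatorname{dom}f)$. In particular $h\not\equiv+\infty$, and Lemma 0.2 gives
$$\begin{aligned}h^*(u^*,v)&=\sup_{x,v^*}\{\langle x,A_1^*u^*\rangle+\langle v,v^*\rangle-f(x,A_2^*v^*)\}\\&=(fB)^*(A_1^*u^*,v)=\inf_{A_2y=v}g(A_1^*u^*,y)=k(u^*,v),\end{aligned}$$
with attainment. The same argument for $g$ and $A_1^*\times I$ gives $k\not\equiv+\infty$ and $k^*=h$, with attainment. (The minus sign in (4) is harmless, since $\operatorname{range}A_1^*$ is a subspace.) Neither function takes the value $-\infty$, for then the other would be identically $+\infty$. ∎

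Now put
$$J_1(u,v)=\sup_{A_1x=u}\ \inf_{A_2y=v}\underline K(x,y),\qquad J_2(u,v)=\inf_{A_2y=v}\ \sup_{A_1x=u}\overline K(x,y).$$
These functions are concave-convex by (F2). Since $\sup\inf\le\inf\sup$, we have $J_1\le J_2$, and both minimax images of every member of $[K]$ lie between them.

**THEOREM 1.2** (McLinden). *Assume* (H).

(a) *There is a closed proper class $[AK]$, with parents $h,k$, which contains every concave-convex $J$ such that $J_1\le J\le J_2$.*

(b) *The conjugate of $[AK]$, written $[K^*A^*]$, contains $LA^*$ for every $L\in[K^*]$. Its least and greatest members are $\underline K^*A^*$ and $\overline K^*A^*$. Its effective domain is $(A^*)^{-1}\operatorname{dom}K^*$, and the relative interior and closure of this set are $(A^*)^{-1}\operatorname{ri}(\operatorname{dom}K^*)$ and $(A^*)^{-1}\operatorname{cl}(\operatorname{dom}K^*)$.*

(c) *If $K$ is polyhedral, so are both classes.*

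PROOF. By Lemmas 1.1 and 0.1, $h$ and $k$ are the parents of a closed proper class $[AK]$.

(a) For $A_1x=u$ and $A_2y=v$, condition (S) at $(x^*,y^*)=A^*(u^*,v^*)$ gives
$$\langle v,v^*\rangle-f(x,A_2^*v^*)\le\underline K(x,y),\qquad \overline K(x,y)\le g(A_1^*u^*,y)-\langle u,u^*\rangle.$$
Apply $\sup_x\inf_y$ over the fibers to the first inequality, and $\inf_y\sup_x$ to the second. The result, valid also when a fiber is empty, is
$$\langle v,v^*\rangle-h(u,v^*)\le J_1(u,v)\le J_2(u,v)\le k(u^*,v)-\langle u,u^*\rangle.$$
This is (S) for the pair $(h,k)$.

(b) By (3), the greatest member of the conjugate class is
$$\inf_u\{\langle u,u^*\rangle+h(u,v^*)\}=\inf_x\{\langle x,A_1^*u^*\rangle+f(x,A_2^*v^*)\}=\overline K^*(A_1^*u^*,A_2^*v^*).$$
By symmetry the least is $\underline K^*A^*$, and each $LA^*$ is a concave-convex function between the two. The domain formula follows from (4), because $h(\cdot,v^*)\not\equiv+\infty$ exactly when $f(\cdot,A_2^*v^*)\not\equiv+\infty$, and likewise for $k$. Then (F3) gives the relative interior and closure.

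(c) By (F2), $h$ is polyhedral if $f$ is, and $k$ is polyhedral if $g$ is. Conjugate classes have the same parents up to order and the sign of a variable. ∎

**COROLLARY 1.2.1.** *Let $L$ be a closed proper concave-convex function, and let $B=B_1\times B_2$ be a linear transformation whose range meets $\operatorname{ri}(\operatorname{dom}L)$. Then the functions $\tilde LB$, for $\tilde L\in[L]$, lie in one closed proper class $[LB]$. This class has the properties listed in* (b), *with $L,B$ in place of $K^*,A^*$, and it is polyhedral if $L$ is.*

PROOF. Take $K\in[L^*]$ and $A=B^*$. ∎

This completes the proof of Theorems 1.2 and 1.8 of [2].

## §2. Saddle Points and Extreme Members

In this section the attainment in Lemma 1.1 is used to obtain the sharper form of the duality.

By definition, $(x^*,y^*)\in\partial K(x,y)$ if, for all $x'$ and $y'$,
$$K(x',y)-\langle x'-x,x^*\rangle\le K(x,y)\le K(x,y')-\langle y'-y,y^*\rangle.$$
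Thus $\partial K(x,y)$ is a product of closed convex sets. In terms of the parents, the condition is
$$g(-x^*,y)+\langle x,x^*\rangle\le K(x,y)\le\langle y,y^*\rangle-f(x,y^*). \tag{5}$$
The reverse inequalities always hold, by (S). So (5) can hold only with equality throughout, and it is equivalent to
$$f(x,y^*)+g(-x^*,y)\le\langle y,y^*\rangle-\langle x,x^*\rangle. \tag{6}$$
From (6) one reads off the known facts that $\partial K$ depends only on $[K]$ and that $\partial K^*$ is its inverse.

**THEOREM 2.1.** *Assume* (H). *Then $(u^*,v^*)\in\partial(AK)(u,v)$ if and only if $A^*(u^*,v^*)\in\partial K(x,y)$ for some $(x,y)$ with $A(x,y)=(u,v)$. Equivalently,*
$$\partial(K^*A^*)=A\circ\partial K^*\circ A^*.$$
*For any such $(x,y)$ one has $J(u,v)=\tilde K(x,y)$ for all $J\in[AK]$ and $\tilde K\in[K]$.*

PROOF. By (6), the first condition is $h(u,v^*)+k(-u^*,v)\le\langle v,v^*\rangle-\langle u,u^*\rangle$. Since finite infima are attained, it holds exactly when some $(x,y)$ in the fiber satisfies
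$$f(x,A_2^*v^*)+g(-A_1^*u^*,y)\le\langle y,A_2^*v^*\rangle-\langle x,A_1^*u^*\rangle.$$
This is (6) for $K$. Passing to inverses gives the second formula. Finally, equality in (5), together with (S) for $(h,k)$, yields
$$\tilde K(x,y)=\langle v,v^*\rangle-f(x,A_2^*v^*)\le J(u,v)\le g(-A_1^*u^*,y)+\langle u,u^*\rangle=\tilde K(x,y).\qquad∎$$

A *saddle point* of $K$ on a product set is a point $(x,y)$ of that set with $K(x',y)\le K(x,y)\le K(x,y')$ for all $(x',y')$ in it.

**LEMMA 2.2.** *Let $z_0\in\operatorname{ri}(\operatorname{dom}K)$, and let $N=N_1\times N_2$ be a product of subspaces. For every $\tilde K\in[K]$, the saddle points of $\tilde K$ on $z_0+N$ are the points $z\in z_0+N$ at which $\partial K(z)$ meets $N^\perp$. They form a product of closed convex sets, possibly empty. Moreover, $\partial K(z_0)\ne\emptyset$.*

PROOF. Translate so that $z_0=0$, and let $E$ be the inclusion of $N$ in $R^m\times R^n$. By Corollary 1.2.1 and Theorem 2.1, the functions $\tilde KE$ lie in one closed proper class, and $\partial(KE)=E^*\circ\partial K\circ E$. A point $z$ is a saddle point exactly when $0\in\partial(KE)(z)$. This says that $\partial K(z)$ meets $\ker E^*=N^\perp$, and also that $z$ lies in the closed convex product set $\partial(KE)^*(0)$. For the last assertion take $N=\{0\}$, where $z_0$ is trivially a saddle point. ∎

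Write $\operatorname{dom}K=C\times D$. Call $x\in C$ *regular* if $\operatorname{range}A_2^*$ meets $\operatorname{ri}(\operatorname{dom}f(x,\cdot))$. Call $y\in D$ *regular* if $\operatorname{range}A_1^*$ meets $\operatorname{ri}(\operatorname{dom}g(\cdot,y))$. These are the conditions $(a_1)$ and $(b_1)$ of [2, Lemma 2.3].

Two more facts about convex sets are needed. A convex set lying between $\operatorname{ri}S$ and $S$ has the same relative interior as $S$ (6.3.1). A point $(x,w)$ lies in $\operatorname{ri}S$ exactly when $x$ is in the relative interior of the projection of $S$ and $w$ is in the relative interior of the section of $S$ at $x$ (6.8).

**THEOREM 2.3** (McLinden). *Assume that all points of $\operatorname{ri}C$ and $\operatorname{ri}D$ are regular. Then* (H) *holds, and*
$$\operatorname{ri}(A\operatorname{dom}K)\subset\operatorname{dom}AK\subset A\operatorname{dom}K.$$
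*For $(u,v)\in\operatorname{ri}(A\operatorname{dom}K)$, all members of $[K]$ have the same set $Z$ of saddle points on $A^{-1}\{(u,v)\}$. It is a nonempty closed convex product set on which $\partial K$ is nonempty, and $J(u,v)=\tilde K(z)$ for all $z\in Z$, $J\in[AK]$ and $\tilde K\in[K]$.*

PROOF. Choose $x\in\operatorname{ri}C$ and $y^*\in\operatorname{range}A_2^*\cap\operatorname{ri}(\operatorname{dom}f(x,\cdot))$. Then $(x,y^*)\in\operatorname{ri}(\operatorname{dom}f)$ by (2) and (6.8), so $y^*\in\operatorname{ri}(\operatorname{dom}_2K^*)$. By symmetry, (H) follows. Formula (2) for $h$ gives
$$\operatorname{dom}_1AK=A_1\{x\mid\operatorname{dom}f(x,\cdot)\text{ meets }\operatorname{range}A_2^*\}. \tag{7}$$
This set lies between $A_1\operatorname{ri}C=\operatorname{ri}(A_1C)$ and $A_1C$. With the symmetric statement, this proves the inclusions.

Now let $(u,v)\in\operatorname{ri}(A\operatorname{dom}K)=\operatorname{ri}(\operatorname{dom}AK)$. The fiber over $(u,v)$ meets $\operatorname{ri}(\operatorname{dom}K)$ by (F3). So Lemma 2.2, with $N=\ker A$, shows that the saddle points of each $\tilde K$ are the points of the fiber at which $\partial K$ meets $\operatorname{range}A^*$, and that they form a closed convex product set $Z$. The same lemma, applied to $[AK]$, gives $\partial(AK)(u,v)\ne\emptyset$. Theorem 2.1 now shows that $Z\neq\emptyset$ and gives the equality of values. ∎

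**THEOREM 2.4** (McLinden). *Assume that all points of $C$ and $D$ are regular. Then $\operatorname{dom}AK=A\operatorname{dom}K$. If $\underline J$ and $\overline J$ are the least and greatest members of $[AK]$, then*

- *$J_1(u,v)=\underline J(u,v)$ unless $u\in\operatorname{range}A_1\setminus A_1C$ and $v\notin\operatorname{range}A_2$;*
- *$J_2(u,v)=\overline J(u,v)$ unless $u\notin\operatorname{range}A_1$ and $v\in\operatorname{range}A_2\setminus A_2D$.*

*In particular, both equalities hold on $\operatorname{range}A$.*

PROOF. Theorem 2.3 applies, and (7) and its mirror image give the domain. By (1) for $h$,
$$\underline J(u,v)=\sup_{A_1x=u}\big(f(x,\cdot)A_2^*\big)^*(v).$$
For $x\in C$, Lemma 0.2 shows that the term under the supremum equals $\inf_{A_2y=v}\underline K(x,y)$. For $x\notin C$ the term is $-\infty$ and $\underline K(x,\cdot)\equiv-\infty$, so the same equality holds provided $v\in\operatorname{range}A_2$. Hence $\underline J(u,v)=J_1(u,v)$ for such $v$.

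If $v\notin\operatorname{range}A_2$, both sides are $+\infty$ when $u\in A_1C$, and both are $-\infty$ when $u\notin\operatorname{range}A_1$. The assertion about $J_2$ follows by symmetry. ∎

## Appendix: The Polyhedral Case

The Appendix of [2] indicates that "ri" may be dropped from (H) when $K$ is polyhedral. In the present proof this requires a change at one place only.

**THEOREM A.1.** *Let $K$ be polyhedral and proper, and assume that $\operatorname{range}A^*$ meets $\operatorname{dom}K^*$. Then the conclusions of Lemma 1.1 and Theorems 1.2 and 2.1 hold, with the formulas for the relative interior and closure in Theorem 1.2*(b) *omitted.*

PROOF. Conjugacy preserves polyhedrality (19.2), so both $f$ and $g$ are polyhedral. It suffices to prove Lemma 0.2 for a proper polyhedral $\varphi$ whose effective domain meets $\operatorname{range}B$. In that case $\psi$ is polyhedral, by (F2) and because adding a linear function preserves polyhedrality. A polyhedral convex function which is finite at a point is proper and has a subgradient there (7.2.1), (23.10). This replaces (F4), and the remaining arguments are unchanged. ∎

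## REFERENCES

[1] W. Fenchel, "On conjugate convex functions," Canad. J. Math. 1 (1949), 73–77.

[2] L. McLinden, *Minimax Problems, Saddle Functions and Duality*, Technical Summary Report 1190, Mathematics Research Center, University of Wisconsin, Madison, 1972.

[3] L. McLinden, "Dual operations on saddle functions," Trans. Amer. Math. Soc. 179 (1973), 363–381.

[4] L. McLinden, "An extension of Fenchel's duality theorem to saddle functions and dual minimax problems," Pacific J. Math. 50 (1974), 135–158.

[5] R. T. Rockafellar, "Minimax theorems and conjugate saddle functions," Math. Scand. 14 (1964), 151–173.

[6] R. T. Rockafellar, "A general correspondence between dual minimax problems and convex programs," Pacific J. Math. 25 (1968), 597–611.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N. J., 1970.

[8] S. Simons, "Quadrivariate existence theorems and strong representability," Optimization 60 (2011), 875–891; arXiv:0809.0325.

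[9] S. Simons and C. Zălinescu, "Fenchel duality, Fitzpatrick functions and maximal monotonicity," J. Nonlinear Convex Anal. 6 (2005), 1–22.
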